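# SPECTRAL LINES SEPARATE SAME- AND INDEPENDENT-REALIZATION EFFICIENCY OF AIC

Claude

*Autonomous unpublished manuscript*

Ing and Wei [*Ann. Statist.* **33** (2005) 2423–2474] proved that, for a class of short-memory AR($\infty$) processes, AIC is asymptotically efficient both for forecasting the observed series and for forecasting an independent copy. We ask whether a stationary process can separate these two properties, and which one AIC then keeps. Our process is a short-memory Gaussian autoregression plus finitely or infinitely many sinusoids with separated frequencies and sufficiently fast decreasing powers. Autoregressions of orders up to $n^\kappa$, $1/2<\kappa<3/5$, are fitted by least squares. We show that AIC is efficient for same-realization prediction, whether the amplitudes are fixed or Gaussian. With Gaussian amplitudes it can fail for independent-realization prediction: its risk ratio tends to $\sqrt2$ for one sinusoid and diverges for a random level. For finitely many lines, no constant penalty weight $\alpha>1$ repairs this failure. For a class of algebraically decaying powers, each kind of prediction has exactly one efficient weight $\alpha>1$, and the two weights differ. Along a subsequence of sample sizes, the separation also holds for a Baire-generic Gaussian process with spectral density bounded below. Such processes are mixing.

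**1. Introduction.** An autoregression fitted to $x_1,\ldots,x_n$ can be judged by how well it forecasts $x_{n+1}$, or by how well it forecasts an independent copy $\{y_t\}$ of $\{x_t\}$. The first is the forecaster's problem. The second is the setting in which Akaike's criterion [1] was derived and in which Shibata [17] proved it optimal.

Let $\{x_t\}$ be centered and stationary with innovation variance $\sigma^2$. For $1\le k\le K_n$, put $N=n-K_n$, $\mathbf x_t(k)=(x_t,\ldots,x_{t-k+1})'$ and

$$\hat R_n(k)=\frac1N\sum_{t=K_n}^{n-1}\mathbf x_t(k)\mathbf x_t'(k),\qquad \hat{\mathbf a}_n(k)=-\hat R_n^{-1}(k)\frac1N\sum_{t=K_n}^{n-1}\mathbf x_t(k)x_{t+1}.$$

The excess mean-squared prediction errors (MSPEs) in the two settings are

$$l_n(k)=E\{x_{n+1}+\mathbf x_n'(k)\hat{\mathbf a}_n(k)\}^2-\sigma^2,\qquad l_{n,0}(k)=E\{y_{n+1}+\mathbf y_n'(k)\hat{\mathbf a}_n(k)\}^2-\sigma^2.$$

A data-dependent order $\hat k$ is inserted inside the expectations. Following Ing and Wei [10], set

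$$PE_n(\hat k)=\frac{l_n(\hat k)}{\min_{k\le K_n}l_n(k)},\qquad PEI_n(\hat k)=\frac{l_{n,0}(\hat k)}{\min_{k\le K_n}l_{n,0}(k)}.$$

Call $\hat k$ *efficient* for same-realization prediction if $\limsup PE_n\le1$, and for independent-realization prediction if $\limsup PEI_n\le1$. Shibata's original notion uses $\tilde l_{n,0}(k)$, the version of $l_{n,0}(k)$ conditional on $x_1,\ldots,x_n$. It requires $\tilde l_{n,0}(\hat k)/\min_k\tilde l_{n,0}(k)\to1$ in probability.

For short-memory AR($\infty$) processes, Ing and Wei [9, 10] gave conditions under which $l_n$ and $l_{n,0}$ are asymptotically equivalent and AIC is efficient in both senses. The same-realization theory was extended to accumulated prediction errors by Ing [7] and to integrated processes by Ing, Sin and Yu [8]. Jirak and Köstenberger [12] proved Shibata's property for a large class of weakly dependent nonlinear processes. The two MSPEs are known to differ for a random walk [6], and in their terms of order $1/n$ for a misspecified model of fixed order [13]. However, we know of no stationary process for which AIC has been shown to have one kind of efficiency and lack the other.

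Such processes appear once the deterministic part of the Wold decomposition is admitted. We study

$$x_t=z_t+s_t,\qquad z_t+\sum_{l\ge1}a_lz_{t-l}=e_t,\qquad s_t=\sum_{j=1}^r\rho_je^{\mathrm i(\omega_jt+\phi_j)},\tag{1.1}$$

where $1\le r\le\infty$. The harmonic part may represent an unremoved level, a seasonal pattern or a cycle. Mackisack and Poskitt [14, 15] studied long autoregressions for sinusoids in noise, including the size of the selected orders. We claim no novelty for the $1/k$ approximation error of finitely many fixed sinusoids, or for the resulting order scale $n^{1/2}$. Our subject is the two MSPEs after selection. Their analysis requires orders beyond the range $K_n=o(n^{1/2})$ of [10, 12, 17].

Section 2 gives the two MSPEs at a nonrandom order. Section 3 shows that AIC remains efficient for the observed series and measures its inefficiency for the independent copy. Section 4 transfers the separation to mixing processes. Proofs are in Section 5 and the Appendix, and Section 6 discusses the scope of the results.

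**2. Preliminary results.** The efficiency ratios are scale invariant, so we take $\sigma^2=1$ in (1.1). Our assumptions are as follows.

(H.1) The $e_t$ are independent $\mathcal N(0,1)$ variables, $\sum l|a_l|<\infty$, and $1+\sum a_l\zeta^l\ne0$ for $|\zeta|\le1$.

(H.2) The frequencies form a symmetric subset of $\mathbb R/2\pi\mathbb Z$, and $|\omega_i-\omega_j|\ge c/\max(i,j)$ for $i\ne j$ and some $c>0$. The powers $p_j=E\rho_j^2$ are positive and $\sum j^2p_j<\infty$. Lines at $\omega$ and $-\omega$ have equal moduli and opposite phases. Apart from this constraint, the moduli, the phases and the noise are independent. A line at $0$ or $\pi$ is called *real*, and its phase is uniform on $\{0,\pi\}$. The other phases are uniform on the circle.

(H.3) One of the following holds.

- (F) The moduli $\rho_j$ are nonrandom.
- (G) The process $\{s_t\}$ is Gaussian. That is, $\rho_j^2/p_j$ is $\chi_1^2$ for a real line and standard exponential otherwise.

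(H.4) $K_n\asymp n^\kappa$ for some $1/2<\kappa<3/5$.

The noise may have finite autoregressive order. The separation and summability conditions are automatic when $r<\infty$. A sinusoid of frequency in $(0,\pi)$ counts as two lines.

Put $A(\lambda)=1+\sum a_le^{-\mathrm il\lambda}$, $u_j=\rho_j^2|A(\omega_j)|^2$ and $\bar u_j=Eu_j$. For real $k>0$ define

$$b(k)=\sum_j\frac{u_j}{1+ku_j},\qquad b_0(k)=\sum_j\frac{\bar u_j+ku_j^2}{(1+ku_j)^2},$$

and let $B(k)=Eb(k)$ and $B_0(k)=Eb_0(k)$.

PROPOSITION 1. *Assume* (H.1)–(H.4), *and let $m_n\to\infty$. Uniformly in $m_n\le k\le K_n$,*

$$l_n(k)\sim B(k)+k/n,\qquad l_{n,0}(k)\sim B_0(k)+k/n.$$

*In each relation, the minima of the two sides over $1\le k\le K_n$ are also asymptotically equivalent.*

Under (F), $B_0=B$. Under (G) the two functions differ at first order.

PROPOSITION 2. *Assume* (H.1), (H.2) *and* (G). *If there is no real line, then*

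$$B_0(k)=B(k)-kB'(k).\tag{2.1}$$

*If there is a real line, then, as $k\to\infty$,*

$$B_0(k)\sim\Big(\frac{\pi}{8k}\Big)^{1/2}\sum_{j\ \mathrm{real}}\bar u_j^{1/2}.\tag{2.2}$$

REMARK 1. The fitted filter attenuates line $j$ by about $1/(1+ku_j)$, a factor adapted to the strength of that line in the observed series. The future of this series has the same strength $u_j$. An independent copy has average strength $\bar u_j$, and so penalizes a filter trained on a line that happened to be weak.

**3. Efficiencies of AIC and its variants in the presence of spectral lines.** Let $\hat\sigma_k^2$ be the residual sum of squares divided by $N$. For $\alpha=1+\tau>1$, let $\hat k_\alpha$ minimize

$$\mathrm{AIC}_\alpha(k)=\log\hat\sigma_k^2+\alpha k/n,\qquad 1\le k\le K_n.$$

AIC is the case $\alpha=2$. Every statement about $\hat k_2$ in this section also holds for FPE, $S_n$, $S_p$ and $C_p$ as defined in [10], Section 3.

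THEOREM 1. *Assume* (H.1)–(H.4). *Then*

$$\limsup_{n\to\infty}PE_n(\hat k_2)\le1.$$

*Under* (F), *both $PE_n(\hat k_2)$ and $PEI_n(\hat k_2)$ tend to $1$.*

No shape assumption such as (K.6) of [10] is needed, because a convexity property of $b$ takes its place. The next two theorems show that the conclusion for $PEI_n$ can fail under (G).

THEOREM 2. *Assume* (H.1), (H.2), (G), (H.4) *and $r<\infty$. Then $\hat k_\alpha/\sqrt n\to\sqrt{r/\tau}$ in probability, and*

$$PE_n(\hat k_\alpha)\to(\tau^{-1/2}+\tau^{1/2})/2.$$

(a) *If there is no real line, then*

$$PEI_n(\hat k_\alpha)\to\frac{\tau^{-1/2}+c_r\tau^{1/2}}{2\sqrt2},\qquad c_r=1+r-\sqrt{r(r-2)}.$$

(b) *If there is a real line, then $PEI_n(\hat k_\alpha)\asymp(K_n^2/n)^{1/4}\to\infty$.*

Since $c_r>2$, the limit in (a) exceeds $1$ for every $\alpha>1$. It does not depend on the frequencies, the powers or the noise spectrum. For one Gaussian sinusoid,

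$$PE_n(\hat k_2)\to1,\qquad PEI_n(\hat k_2)\to\sqrt2.$$

The extra risk in Theorem 2 comes from rare samples in which a line is weak. With infinitely many lines, a typical sample can contain many lines near the threshold $ku_j=1$. The separation then occurs in probability as well. Define

$$\Phi_\beta(t)=\frac{\beta+t}{(1+\beta)\,t^{1/(1+\beta)}},\qquad t>0.$$

This function equals $1$ at $t=1$ and exceeds $1$ elsewhere.

THEOREM 3. *Assume* (H.1), (H.2), (G) *and* (H.4). *Suppose that there is no real line and that $B(k)\sim c_0k^{-\beta}$, where $c_0>0$ and $1/\kappa-1<\beta<1$. Then*

$$PE_n(\hat k_\alpha)\to\Phi_\beta(\tau),\qquad PEI_n(\hat k_\alpha)\to\Phi_\beta((1+\beta)\tau).$$

*If $k_n^0$ minimizes $B_0(k)+k/n$ over $1\le k\le K_n$, then also*

$$\tilde l_{n,0}(\hat k_\alpha)/\tilde l_{n,0}(k_n^0)\to\Phi_\beta((1+\beta)\tau)\quad\text{in probability}.\tag{3.1}$$

Among weights $\alpha>1$, therefore, only $\alpha=2$ is efficient for the observed series, and only $\alpha=(2+\beta)/(1+\beta)$ is efficient for the independent copy. By (3.1), AIC is not efficient in Shibata's sense either.

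EXAMPLE 1 (A random periodic signal). Let $\omega_{2l-1}=-\omega_{2l}=2\pi l\sqrt2$. These frequencies are separated as in (H.2), because $\sqrt2$ is badly approximable. Let $\bar u_{2l-1}=\bar u_{2l}=cl^{-\gamma}$ with $\gamma>3$. Comparison with an integral gives $B(k)\sim c_0k^{-\beta}$ with $\beta=1-1/\gamma$. Theorem 3 applies whenever $1/(1+\beta)<\kappa<3/5$.

**4. The separation for processes with a spectral density.** A Gaussian process with a spectral line is not ergodic, but nonergodicity is not needed for the two efficiencies to come apart. Let $\mathcal S$ be the set of even $f\in L^1(-\pi,\pi)$ with $f\ge1$. It is complete in the $L^1$ metric. The centered Gaussian process with spectral density $f\in\mathcal S$ is purely nondeterministic and mixing in the sense of ergodic theory.

THEOREM 4. *Fix $K_n$ satisfying* (H.4). *For every $f$ in a dense $G_\delta$ subset of $\mathcal S$, the corresponding Gaussian process has both of the following properties.*

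(a) *Along some subsequence of sample sizes, $\limsup PE_n(\hat k_2)\le1$ and $PEI_n(\hat k_2)\to\infty$.*

(b) $\limsup_{n\to\infty}\Pr\{\tilde l_{n,0}(\hat k_2)>1.06\min_{k\le K_n}\tilde l_{n,0}(k)\}=1$.

For the order range (H.4), then, Gaussianity, mixing and a spectral density bounded below do not suffice for either form of independent-realization efficiency.

**5. Proofs.** Write $K=K_n$ and $\hat k=\hat k_\alpha$. The positive constants $C,c,\delta$ may change from line to line. They do not depend on $n$, $k$ or the realized moduli. Let $E_\rho$ denote expectation given the moduli; conditionally on them, $\{x_t\}$ is still stationary. Let $\mathcal F_t$ be generated by the moduli, the phases and $\{e_l:l\le t\}$. Put

$$\Lambda=1+\sum_jj^2(u_j+\bar u_j),\qquad d(k)=\sum_j\frac{u_j+\bar u_j}{1+ku_j},\qquad h_k=\frac kn+n^{-1/2}.$$

The variable $\Lambda$ has all moments, and $C_\rho$ stands for a bound of the form $C\Lambda^C$. The Appendix shows that, for $k\ge1$,

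$$\begin{gathered}b(k)\le C\Lambda k^{-2/3},\qquad \|b(k)\|_q\le C_qB(k),\\ \min\{B(k),d(k)\}\ge c/k,\qquad Ed(k)\le C\log(2k)B_0(k).\end{gathered}\tag{5.1}$$

By (H.4), $K^{5/3}\le n^{1-\delta}$ for large $n$.

We use a moment version of the stochastic domination notation of [5]. Write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X/Y\|_q\le n^\epsilon$ for every $q\ge1$, every $\epsilon>0$ and all large $n$, uniformly in any indices present. Such bounds can be added, multiplied and chained. They survive maximization over polynomially many indices, so $k$ may be replaced by a random order.

They also imply $|X|\le n^\epsilon Y$ *with overwhelming probability* (w.o.p.), meaning outside an event of probability $O(n^{-D})$ for every $D$. Such an exceptional event may be ignored when taking moments of a variable that is $O_\prec(n^C)$.

We use hypercontractivity in the following form. A Hilbert-space-valued polynomial of degree at most three in the $e_t$ and the $e^{\pm\mathrm i\phi_j}$ has conditional $L^q$ norm at most $C_q$ times its conditional $L^2$ norm. This follows by tensorizing the Gaussian [11], two-point [3] and circle [19] inequalities. For such a polynomial, $E_\rho\|X\|^2\le C_\rho Y^2$, with $Y$ depending only on the moduli, implies $\|X\|\prec Y$.

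Let $g=|A|^{-2}$, $z_t=\sum_{l\ge0}\psi_le_{t-l}$ and $\gamma_h=Ez_tz_{t+h}$. By (H.1) and Wiener's lemma ([4], Section 3.8), $c\le g\le C$ and $\sum l|\psi_l|+\sum|h\gamma_h|<\infty$. Suppressing $k$, put

$$\Gamma=(\gamma_{i-j})_{i,j\le k},\qquad v_\lambda=(e^{\mathrm i\lambda},\ldots,e^{\mathrm ik\lambda})',\qquad R=E_\rho\mathbf x_t\mathbf x_t'=\Gamma+\sum_j\rho_j^2v_{\omega_j}v_{\omega_j}^*.$$

A vector $\mathbf c\in\mathbb R^k$ has transfer function $P(\lambda)=1+v_\lambda^*\mathbf c$ and conditional risk

$$Q(\mathbf c)=E_\rho(x_{t+1}+\mathbf c'\mathbf x_t)^2-1=\frac1{2\pi}\int|P-A|^2g\,d\lambda+\sum_j\rho_j^2|P(\omega_j)|^2.\tag{5.2}$$

Define $\bar Q$ by replacing $\rho_j^2$ with $p_j$, so that $\tilde l_{n,0}(k)=\bar Q(\hat{\mathbf a}_n(k))$. Let $\mathbf a(k)$ minimize $Q$, let $P_k$ be its transfer function, and put

$$Q_k=Q(\mathbf a(k)),\qquad T_k=\bar Q(\mathbf a(k))=Q_k+\sum_j(p_j-\rho_j^2)|P_k(\omega_j)|^2.\tag{5.3}$$

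Both are positive because $A(\omega_1)\ne0$, and $Q_k$ is nonincreasing.

LEMMA 1. *Let $J=\lceil k^{5/9}\rceil$ and $\varepsilon=k^{-1/9}$. For all $k\ge1$,*

$$\begin{gathered}\sup_\lambda|P_k(\lambda)|\le C_\rho,\qquad \max_{j\le J}|(1+ku_j)P_k(\omega_j)-A(\omega_j)|\le C_\rho\varepsilon,\\ |Q_k-b(k)|\le C_\rho\varepsilon\{b(k)+1/k\},\end{gathered}\tag{5.4}$$

*and*

$$|T_k-b_0(k)|\le C_\rho\varepsilon d(k),\qquad \sum_j(p_j+\rho_j^2)|P_k(\omega_j)|^2\le C_\rho d(k).\tag{5.5}$$

*If $r<\infty$, then* (5.4) *also holds with $J=r$, $\varepsilon=1/k$ and $C_\rho=C$, for all $k$ above a nonrandom bound $k_1$.*

PROOF. The vector $q_\omega=g(\omega)v_\omega-\Gamma v_\omega$ has $\ell^1$ norm at most $\sum|h\gamma_h|$. Hence $\Gamma^{-1}v_\omega=(v_\omega+\Gamma^{-1}q_\omega)/g(\omega)$ has bounded entries, and

$$\mathcal K(\lambda,\omega):=v_\lambda^*\Gamma^{-1}v_\omega=\frac{v_\lambda^*v_\omega+(\Gamma^{-1}v_\lambda)^*q_\omega}{g(\omega)}=\frac{v_\lambda^*v_\omega}{g(\omega)}+O(1).$$

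Thus $\mathcal K(\omega,\omega)=k/g(\omega)+O(1)$ and $|\mathcal K(\lambda,\omega)|\le C\min(k,|\lambda-\omega|^{-1})$.

Let $P^z$ be the best order-$k$ filter for $\{z_t\}$ alone. Baxter's inequality [2] bounds its $\ell^1$ coefficient error by $C\sum_{l>k}|a_l|$. So $\sup|P^z-A|\le C/k$, and its excess risk $Q^z$ is $O(k^{-2})$. Write $P_k=P^z+v_\lambda^*\mathbf d$. Then $Q_k=Q^z+\mathbf d'\Gamma\mathbf d+\sum\rho_j^2|P_k(\omega_j)|^2$, and the normal equations read $\Gamma\mathbf d=-\sum\rho_j^2v_{\omega_j}P_k(\omega_j)$. Therefore

$$P_k(\lambda)=P^z(\lambda)-\sum_j\rho_j^2\mathcal K(\lambda,\omega_j)P_k(\omega_j),\qquad Q_k=Q^z+\sum_j\rho_j^2\overline{P^z(\omega_j)}P_k(\omega_j).\tag{5.6}$$

Put $M=\sup|P_k|$, $M'=\max_{j\le J}(1+ku_j)|P_k(\omega_j)|$ and

$$\varepsilon'=Jb(k)+k\sum_{j>J}u_j+1/k.$$

Take $\lambda=\omega_i$ with $i\le J$ in (5.6). Use $|\mathcal K|\le CJ$ for the other $j\le J$, and $|\mathcal K|\le Ck$ for $j>J$. This gives

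$$|(1+ku_i)P_k(\omega_i)-A(\omega_i)|\le C\varepsilon'(1+M+M').$$

For arbitrary $\lambda$, at most one of the first $J$ lines lies within $c/(3J)$ of $\lambda$, with $c$ as in (H.2). That line contributes at most $CM'$ to (5.6). Hence

$$M\le C(1+M')+C\varepsilon'(M+M').$$

If $\varepsilon'$ is below a small constant, these two inequalities give $M+M'\le C$. The second identity in (5.6) then gives $|Q_k-b(k)|\le C\varepsilon'\{b(k)+1/k\}$.

For $J=r<\infty$ we have $\varepsilon'\le(r^2+1)/k$, which proves the last assertion. For $J=\lceil k^{5/9}\rceil$ we have $\varepsilon'\le C\Lambda k^{-1/9}$. This proves (5.4) unless $k\le C\Lambda^9$. In that case (5.4) follows from $Q_k\le Q(\mathbf 0)\le C\Lambda$ and

$$\sup|P_k|^2\le Ck(1+Q_k).\tag{5.7}$$

For (5.5), apply the second bound in (5.4) to $j\le J$, and use $\sum_{j>J}(u_j+\bar u_j)\le\Lambda k^{-10/9}\le C\Lambda\varepsilon d(k)$. □

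Define

$$\mathbf w_t=R^{-1/2}\mathbf x_t=\mathbf w_t^z+\mathbf w_t^s,\qquad \xi_t=x_{t+1}+\mathbf a'(k)\mathbf x_t-e_{t+1},$$

where the superscripts denote the noise and harmonic parts. Both variables are $\mathcal F_t$-measurable, $E_\rho\mathbf w_t\xi_t=0$ and $E_\rho\xi_t^2=Q_k\le C_\rho k^{-2/3}$. Since $R$ dominates both $\Gamma$ and $\rho_j^2v_{\omega_j}v_{\omega_j}^*$,

$$\chi_j:=v_{\omega_j}^*R^{-1}v_{\omega_j}\le\frac{Ck}{1+ku_j},\qquad E_\rho\|\mathbf w_t^s\|^2=\sum_j\rho_j^2\chi_j\le C\Lambda k^{1/3}.\tag{5.8}$$

In particular, $\|\mathbf w_t\|\prec k^{1/2}$ and $\|\mathbf w_t^s\|\prec k^{1/6}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

LEMMA 2. *For $k\le K$ and sums over $m$ consecutive times, $K\le m\le n$,*

$$\begin{gathered}\Big\|\sum(\mathbf w_t\mathbf w_t'-\mathbf I)\Big\|\prec k^{2/3}m^{1/2},\qquad \Big\|\sum\mathbf w_te_{t+1}\Big\|\prec(km)^{1/2},\\ \Big\|\sum\mathbf w_t\xi_t\Big\|+\Big\|\sum\mathbf w_t^se_{t+1}\Big\|\prec k^{1/6}m^{1/2},\\ \Big|\sum\xi_te_{t+1}\Big|+\Big|\sum(\xi_t^2-Q_k)\Big|\prec(mQ_k)^{1/2}.\end{gathered}$$

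*The bounds for the sums containing $e_{t+1}$ hold for every $m\le n$.*

PROOF. The sums containing $e_{t+1}$ have orthogonal terms, so their bounds follow from hypercontractivity.

For the others, let $\eta_t$ and $\zeta_t$ be real, possibly vector-valued, series of the form $\sum_l\mathbf c_le_{t-l}+\sum_j\mathbf h_je^{\mathrm i(\omega_jt+\phi_j)}$. For such a series write $f_\eta=\sup_\lambda\|\sum\mathbf c_le^{-\mathrm il\lambda}\|^2$ and $\mu_{\eta,j}=\|\mathbf h_j\|^2$. We claim that

$$\begin{aligned}E_\rho\Big\|\sum(\eta_t\zeta_t'-E_\rho\eta_t\zeta_t')\Big\|_F^2\le{}&Cm\Big(f_\eta E_\rho\|\zeta_t\|^2+f_\zeta\sum_j\mu_{\eta,j}\Big)\\&+C\sum_{i,j}(i^2+j^2)\mu_{\eta,i}\mu_{\zeta,j}.\end{aligned}\tag{5.9}$$

Split both series into noise and harmonic parts, and put $D(\lambda)=\sum_te^{\mathrm it\lambda}$. Each of the three products containing a noise part has variance at most twice the integral of $|D(\lambda-\lambda')|^2$ against the two trace spectral measures. Since $\int|D|^2=2\pi m$, these products give the first term of (5.9).

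In the harmonic product, the terms $i=j$ form the mean. For $i\ne j$ the characters $e^{\mathrm i(\phi_i-\phi_j)}$ are nonconstant, and each arises from at most two ordered pairs. Their orthogonality and $|D(\omega_i-\omega_j)|\le C\max(i,j)$ give the second term.

For $\eta=\mathbf w$, (5.8) gives

$$f_\eta\le Ck,\qquad \sum\mu_{\eta,j}\le C_\rho k^{1/3},\qquad \sum j^2\mu_{\eta,j}\le C_\rho k.$$

For $\eta=\xi$, Lemma 1 gives $f_\eta+\sum j^2\mu_{\eta,j}\le C_\rho$ and $\sum\mu_{\eta,j}\le Q_k$. Apply (5.9) to the pairs $(\mathbf w,\xi)$, $(\xi,\xi)$, $(\mathbf w,\mathbf w^s)$ and $(\mathbf w^z,\mathbf w^s)$. As $\|R^{-1}\|\le C$, it remains to prove

$$\Big\|\sum(\mathbf z_t\mathbf z_t'-\Gamma)\Big\|\prec(km)^{1/2},\qquad \mathbf z_t=(z_t,\ldots,z_{t-k+1})'.$$

Pad the $m+k-1$ observations involved with zeros and extend the sum over all $t$. The result is a Toeplitz matrix with entries $\hat c_h=\sum z_tz_{t+h}$. Its centered version has norm at most

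$$\sup_\lambda\Big|\sum_{|h|<k}(\hat c_h-E\hat c_h)e^{\mathrm ih\lambda}\Big|.$$

For each $\lambda$ this is a centered Gaussian quadratic form with $O(km)$ bounded coefficients, so it is $O_\prec((km)^{1/2})$. The padding adds two edge matrices. Each has norm at most the supremum of $|\sum z_te^{\mathrm it\lambda}|^2$, where the sum has fewer than $k$ terms. For each $\lambda$ this is $O_\prec(k)$. By Bernstein's inequality for trigonometric polynomials, both suprema are controlled by grids of $O(k)$ points. The edge matrices and their means are therefore $O_\prec(k)$, and $k\le(km)^{1/2}$. □

With sums over $K\le t<n$, put

$$\Delta=\frac1N\sum(\mathbf w_t\mathbf w_t'-\mathbf I),\qquad U=\frac1N\sum\mathbf w_te_{t+1},\qquad V=\frac1N\sum\mathbf w_t\xi_t.$$

Let $G=(\mathbf I+\Delta)^{-1}$ and $\boldsymbol\theta=G(U+V)$. Then $R^{1/2}\{\hat{\mathbf a}_n(k)-\mathbf a(k)\}=-\boldsymbol\theta$. The Appendix proves

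$$\|\hat R_n^{-1}(k)\|\prec n^C.\tag{5.10}$$

So $\|G\|\prec n^C$. Since $\|G\|\le2$ w.o.p. by Lemma 2, in fact $\|G\|\prec1$. Consequently

$$\|\boldsymbol\theta-U\|\prec k^{7/6}/n+k^{1/6}n^{-1/2}\le n^{-\delta}\min(h_k^{1/2},k^{-1/2}).\tag{5.11}$$

LEMMA 3. *Let $\bar e=N^{-1}\sum e_{t+1}^2$. For $k\le K$,*

$$\hat\sigma_k^2=\bar e+Q_k-k/n+O_\prec\big(n^{-\delta}(Q_k+h_k)\big),\tag{5.12}$$

$$Q(\hat{\mathbf a}_n(k))=Q_k+k/n+O_\prec(n^{-\delta}h_k),\tag{5.13}$$

$$\tilde l_{n,0}(k)=T_k+k/n+O_\prec\big(n^{-\delta}\{d(k)+k/n\}\big).\tag{5.14}$$

PROOF. Put $S_t=\sum_{K\le l<t}\mathbf w_le_{l+1}$. Then

$$N^2\|U\|^2=\sum\|\mathbf w_t\|^2e_{t+1}^2+2\sum e_{t+1}\mathbf w_t'S_t.$$

The first sum is $N(k+\operatorname{tr}\Delta)+O_\prec(kn^{1/2})$, and $|\operatorname{tr}\Delta|\prec kn^{-1/10}$.

For the second sum, cover the time range by blocks of length $m=\lceil n^{4/5}\rceil$. On each block $\|\sum\mathbf w_t\mathbf w_t'\|\prec m$. The initial value of $S_t$ on the block is $O_\prec((kn)^{1/2})$, and $S_t$ departs from it by $O_\prec((km)^{1/2})$. Hence $\sum(\mathbf w_t'S_t)^2\prec kn^2+k^2nm$. Burkholder's inequality now gives

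$$\|U\|^2=k/n+O_\prec(kn^{-11/10}+k^{1/2}/n)=k/n+O_\prec(n^{-\delta}h_k).$$

Relations (5.12) and (5.13) follow from (5.11), Lemma 2 and the identities

$$\hat\sigma_k^2=N^{-1}\sum(e_{t+1}+\xi_t)^2-(U+V)'\boldsymbol\theta,\qquad Q(\hat{\mathbf a}_n(k))=Q_k+\|\boldsymbol\theta\|^2.$$

The fitted transfer function satisfies $\hat P_k(\omega_j)-P_k(\omega_j)=-v_{\omega_j}^*R^{-1/2}\boldsymbol\theta$. The part due to $U$ has conditional second moment $\chi_j/N$. The rest is at most $\chi_j^{1/2}\|\boldsymbol\theta-U\|$ in modulus. By (5.8) and (5.11),

$$\sum_j(p_j+\rho_j^2)|\hat P_k(\omega_j)-P_k(\omega_j)|^2\prec n^{-\delta}d(k).$$

By (5.5) and the Cauchy–Schwarz inequality, the values of $\bar Q-Q$ at $\hat{\mathbf a}_n(k)$ and at $\mathbf a(k)$ differ by $O_\prec(n^{-\delta}d(k))$. Together with (5.13) and $h_k\le C\{d(k)+k/n\}$, this proves (5.14). □

The same-realization forecast error is $e_{n+1}+Z_k$, where $Z_k=\xi_n-\mathbf w_n'\boldsymbol\theta$ is $\mathcal F_n$-measurable. Thus $l_n(k)=EZ_k^2$, also for data-dependent $k$. As in [9, 10], we remove a terminal block of observations. At orders of size $n^{1/2}$ or more, a norm bound on the removed part is too weak, and a cubic form must be estimated directly.

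LEMMA 4. *There are variables $W_k$ such that, for $k,k'\le K$,*

$$\begin{gathered}Z_k-W_k\prec n^{-\delta}h_k^{1/2},\qquad E_\rho W_k^2=Q_k+k/n+O(\Lambda n^{-\delta}h_k),\\ W_k^2\prec Q_k+h_k,\qquad (W_k-W_{k'})^2\prec|Q_k-Q_{k'}|+|k-k'|/n.\end{gathered}$$

PROOF. Split each of $\Delta,U,V$ into its last $2K$ terms, marked $\bullet$, and its earlier terms, marked $\circ$. The latter are measurable for $\mathcal F^\circ=\mathcal F_{n-2K}$. Let $G^\circ=(\mathbf I+\Delta^\circ)^{-1}$ if $\|\Delta^\circ\|\le1/2$, and $G^\circ=\mathbf I$ otherwise. Then $\boldsymbol\theta=U+H+H_1$, where

$$\begin{aligned}H&=(G^\circ-\mathbf I)U^\circ+G^\circ V^\circ,\\ H_1&=(G-G^\circ)(U^\circ+V^\circ)+(G-\mathbf I)U^\bullet+GV^\bullet.\end{aligned}$$

Since $G-G^\circ=-G\Delta^\bullet G^\circ$ w.o.p., Lemma 2 gives

$$\mathbf w_n'H_1\prec k^{5/3}K^{1/2}n^{-3/2}+k^{2/3}K^{1/2}/n.\tag{5.15}$$

Write $\mathbf w_n^z=\mathbf w^++\mathbf w^-$, where $\mathbf w^-=E(\mathbf w_n^z\mid\mathcal F^\circ)$. We have $E_\rho\|\mathbf w^-\|^2\le CK\sum_{l\ge K}\psi_l^2\le C/K$. Given $\mathcal F^\circ$, the vector $\mathbf w^+$ is centered Gaussian with covariance at most $\mathbf I$. As $H$ is $\mathcal F^\circ$-measurable,

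$$\mathbf w_n'H\prec k^{1/6}\|H\|\prec k^{4/3}/n+k^{1/3}n^{-1/2}.\tag{5.16}$$

The vector $\mathbf w_n^s$ is measurable for every $\mathcal F_t$. So Burkholder's inequality and $\|\mathbf I+\Delta\|\prec1$ give the first of the bounds

$$(\mathbf w_n^s)'U\prec k^{1/6}n^{-1/2},\qquad (\mathbf w^-)'U^\circ\prec K^{-1/2}(k/n)^{1/2}.\tag{5.17}$$

The second is a norm bound. We next prove

$$(\mathbf w_n^z)'U^\bullet\prec k^{2/3}K^{1/2}/n.\tag{5.18}$$

For the harmonic part of $U^\bullet$, this follows from Lemma 2. The noise part is $N^{-1}$ times

$$\sum_{t=n-2K}^{n-1}\sum_{i,j=1}^kM_{ij}\,e_{t+1}z_{t+1-i}z_{n+1-j},\qquad M=R^{-1},\quad\|M\|_F^2\le Ck.$$

Apply Wick's formula. The third-chaos component has conditional $L^2$ norm at most $CK^{1/2}\|M\|_F$, because the triples of time indices are distinct and convolution with $\psi$ is bounded on $\ell^2$. The contraction of $e_{t+1}$ with $z_{t+1-i}$ vanishes. The other two contractions are

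$$\sum_h\gamma_h\sum_{i,j}M_{ij}e_{n+1+i-j-h}\qquad\text{and}\qquad\sum_{h\ge0}\psi_h\sum_{i,j}M_{ij}z_{n+1-i-j-h},$$

where $(i,j)$ is restricted so that the corresponding $t$ lies in the block. For fixed $h$, each time index arises from at most $k$ pairs. Each inner sum therefore has norm at most $Ck^{1/2}\|M\|_F$. The cubic form is thus $O_\prec((kK)^{1/2})$, and (5.18) follows.

Because $K^{5/3}\le n^{1-\delta}$, every bound in (5.15)–(5.18) is at most $n^{-\delta}h_k^{1/2}$. This proves the first assertion with

$$W_k=\xi_n-Y_k,\qquad Y_k=(\mathbf w^+)'U^\circ.$$

Given the moduli, $U^\circ$ is centered, has covariance $(N-2K)N^{-2}\mathbf I$, and is independent of the innovations after time $n-2K$. Split $\xi_n$ into its $\mathcal F^\circ$-measurable part and a linear form in those later innovations. The first part is orthogonal to $Y_k$ because $\mathbf w^+$ is centered, and the second because $U^\circ$ is centered. Also, by (5.8),

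$$E_\rho Y_k^2=(N-2K)N^{-2}E_\rho\|\mathbf w^+\|^2=(N-2K)N^{-2}\{k-O(\Lambda k^{1/3})\}.$$

This proves the formula for $E_\rho W_k^2$.

Finally, let $k<k'$. By orthogonal projection, $E_\rho\{\xi_n(k)-\xi_n(k')\}^2=Q_k-Q_{k'}$. In dimension $k'$ we have $Y_{k'}-Y_k=(\mathbf w^+)'\Pi U^\circ$, where

$$\Pi=\mathbf I-R(k')^{1/2}\{R(k)^{-1}\oplus0\}R(k')^{1/2}$$

is an orthogonal projection of rank $k'-k$. Hence $E_\rho(Y_{k'}-Y_k)^2\le(k'-k)/N$. Hypercontractivity gives the last two assertions. □

PROOF OF PROPOSITION 1. By (5.1) and (5.4), $EQ_k\sim B(k)$ as $k\to\infty$. Likewise $ET_k\sim B_0(k)$. To see this, use (5.5) and (5.1) on the event $C_\rho\le k^{1/18}$. Off that event, use $d(k)\le\Lambda$ and the moments of $\Lambda$.

Lemma 4 and (5.14) now give, uniformly in $1\le k\le K$,

$$l_n(k)\sim EQ_k+k/n,\qquad l_{n,0}(k)\sim ET_k+k/n.$$

This proves the first assertion. The functions $EQ_k$, $ET_k$, $B(k)$ and $B_0(k)$ are positive and tend to zero. All the minimizing orders therefore tend to infinity, which proves the second. □

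Let $F(k)=b(k)+\tau k/n$, and let $k_\rho$ minimize $F$ over $\{1,\ldots,K\}$. Put $k_0=\lceil n^{1/10}\rceil$ and $\Omega_n=\{k_0b(k_0)\ge1/2\}$. Both $k_\rho$ and $\Omega_n$ depend only on the moduli, and

$$\Pr(\Omega_n^c)\le\Pr(u_1<1/k_0)=O(n^{-1/20}).\tag{5.19}$$

LEMMA 5. *With overwhelming probability,*

$$Q_{\hat k}+\tau\hat k/n\le(1+n^{-\delta})\min_{k\le K}(Q_k+\tau k/n)+n^{-1/2-\delta}.\tag{5.20}$$

*Also w.o.p., if $\Omega_n$ occurs, then $\hat k,k_\rho>k_0$ and*

$$|\hat k-k_\rho|/n+|Q_{\hat k}-b(k_\rho)|+|Q_{k_\rho}-b(k_\rho)|\le n^{-\delta}F(k_\rho).\tag{5.21}$$

PROOF. By (5.12) and $\bar e-1\prec n^{-1/2}$,

$$\hat\sigma_k^2e^{\alpha k/n}=\bar e+Q_k+\tau k/n+O_\prec\big(n^{-\delta}(Q_k+h_k)\big),$$

and (5.20) follows. Up to increasing transformations, FPE, $S_n$ and $S_p$ have the form $\hat\sigma_k^2\{1+2k/n+O(kK/n^2)\}$, and $C_p$ is $\hat\sigma_k^2+2k\hat\sigma_K^2/(N-K)$. They satisfy the same expansion with $\tau=1$.

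The function $kb(k)$ is increasing, so on $\Omega_n$ we have $b(k)\ge1/(2k)$ for $k\ge k_0$. Lemma 1 then gives $Q_k=b(k)\{1+O(n^{-\delta})\}$ for these $k$, w.o.p. By monotonicity, $Q_k$ and $b(k)$ are at least $cn^{-1/10}$ for $k\le k_0$, whereas $F(K)\prec n^{-1/3}$. Hence $\hat k,k_\rho>k_0$ and $F(k_\rho)\ge cn^{-1/2}$.

Rounding an order upward increases $F$ by at most $\tau/n$. So $F(\hat k)$ and $F(k_\rho)$ are both within a factor $1+n^{-\delta}$ of the minimum of $F$ over the real interval $[1,K]$. Each summand of $b$ has an affine reciprocal, so its value at a midpoint is the harmonic mean of its values at the endpoints. The Cauchy–Schwarz inequality gives

$$F(k)+F(k')-2F\Big(\frac{k+k'}2\Big)\ge\frac{\{b(k)-b(k')\}^2}{b(k)+b(k')}.$$

Thus $|b(\hat k)-b(k_\rho)|\le Cn^{-\delta/2}F(k_\rho)$. The same bound for $|\hat k-k_\rho|/n$ follows from the definition of $F$, and (5.21) results. □

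PROOF OF THEOREM 1. Let $L_n^*=\min_{k\le K}\{B(k)+k/n\}$, so that $L_n^*\ge cn^{-1/2}$. Compare with an order attaining this minimum. By (5.1), (5.4) and (5.20),

$$\|F(k_\rho)\|_q\le C_qL_n^*,\qquad Q_{\hat k}+h_{\hat k}\prec L_n^*.\tag{5.22}$$

Lemma 4 gives $Z_{\hat k}^2\prec L_n^*$. By (5.19), the event $\Omega_n^c$ contributes $o(L_n^*)$ to both $EZ_{\hat k}^2$ and $EF(k_\rho)$.

On $\Omega_n$, Lemma 4 and (5.21) give $Z_{\hat k}-W_{k_\rho}\prec n^{-\delta}(L_n^*)^{1/2}$. Since $k_\rho$ and $\Omega_n$ depend only on the moduli, the formula for $E_\rho W_k^2$ applies at $k=k_\rho$. We obtain

$$l_n(\hat k)=E\{b(k_\rho)+k_\rho/n\}+o(L_n^*).\tag{5.23}$$

For $\tau=1$, the expectation is $E\min_kF(k)\le\min_kEF(k)=L_n^*$. Proposition 1 gives the first assertion.

Under (F) the last inequality is an equality, so $PE_n\to1$. Also $\bar Q=Q$, and $\Omega_n$ holds for large $n$. Hence (5.13) and (5.21) give $l_{n,0}(\hat k)\sim L_n^*$, and $PEI_n\to1$. □

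PROOF OF THEOREM 2. Almost surely $kb(k)\uparrow r$, so $k_\rho/\sqrt n\to\sqrt{r/\tau}$. Also $B(k)\sim r/k$ and $L_n^*\sim2\sqrt{r/n}$. The assertions about $\hat k$ and $PE_n$ follow from (5.21)–(5.23).

For $PEI_n$ we must retain the event that a line is weak. Let $\mathcal A_n$ be the set of orders satisfying (5.20). It depends only on the moduli and contains $\hat k$ w.o.p. By the finite-$r$ form of Lemma 1, every $k\in\mathcal A_n$ satisfies

$$Q_k+\tau k/n\le Cn^{-1/2}.\tag{5.24}$$

For $k'=k+\lceil n^{1/3}\rceil$ we have $Q_{k'}\le Q_k$, and hence $b(k')\le Cn^{-1/2}$. It follows that $1/u_j+k\ge c\sqrt n$ for every $j$ and all large $n$. Therefore

$$\frac1{1+ku_j}+|P_k(\omega_j)|\le\frac C{1+\sqrt nu_j},\qquad k\in\mathcal A_n.\tag{5.25}$$

Here we used (5.4) when $k>k_1$. When $k\le k_1$, the quantity $\sqrt nu_j$ is bounded and (5.7) suffices.

In particular $d(\hat k)\le Cd(\sqrt n)$ w.o.p. By (5.1), (5.3) and (5.14),

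$$l_{n,0}(\hat k)=E(Q_{\hat k}+\hat k/n)+\sum_jE(p_j-\rho_j^2)|P_{\hat k}(\omega_j)|^2+o(B_0(\sqrt n)).\tag{5.26}$$

Bounded convergence, with (5.21), (5.24) and (5.25), gives

$$\sqrt nE(Q_{\hat k}+\hat k/n)\to\sqrt r(\tau^{1/2}+\tau^{-1/2}),\qquad \sqrt nE\rho_j^2|P_{\hat k}(\omega_j)|^2\to0.$$

It remains to evaluate $p_jE|P_{\hat k}(\omega_j)|^2$. Let $\mu=1$ if line $j$ is real and $\mu=2$ otherwise. Fix the moduli away from $\pm\omega_j$, and put $u_j=\vartheta/\sqrt n$ with $\vartheta>0$. For $t>0$ and $k=\lceil t\sqrt n\rceil$, Lemma 1 gives

$$\sqrt n(Q_k+\tau k/n)\to\Psi(\vartheta,t):=\frac{r-\mu}t+\frac{\mu\vartheta}{1+t\vartheta}+\tau t.$$

The first term is omitted if $r=\mu$. This strictly convex function has a unique minimizer $t(\vartheta)\ge0$. By (5.24) and the monotonicity of $Q_k$, every sequence $k_n\in\mathcal A_n$ satisfies $k_n/\sqrt n\to t(\vartheta)$. Moreover,

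$$g(\omega_j)|P_{k_n}(\omega_j)|^2\to\{1+\vartheta t(\vartheta)\}^{-2}.\tag{5.27}$$

Along subsequences with $k_n\to\infty$, this is (5.4). Along subsequences with $k_n$ constant we have $t(\vartheta)=0$, and $Q_{k_n}\to0$ forces $P_{k_n}\to A$ uniformly by (5.2).

Bound $|P_{\hat k}(\omega_j)|^2$ between its minimum and maximum over $\mathcal A_n$, and integrate over the moduli. By (5.25), dominated convergence applies with the bound $C(1+\vartheta)^{-2}$. Recall that $p_j=g(\omega_j)\bar u_j$.

If line $j$ is not real, $u_j$ has density $\bar u_j^{-1}e^{-u/\bar u_j}$. Hence

$$\sqrt n\,p_jE|P_{\hat k}(\omega_j)|^2\to\int_0^\infty\frac{d\vartheta}{\{1+\vartheta t(\vartheta)\}^2}=\sqrt\tau(\sqrt r-\sqrt{r-2}).$$

Indeed, by the envelope theorem the integrand is half the derivative of $\min_t\Psi(\vartheta,t)$. This minimum increases from $2\sqrt{\tau(r-2)}$ to $2\sqrt{\tau r}$. When no line is real, (5.26) therefore gives

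$$\sqrt n\,l_{n,0}(\hat k)\to\sqrt r(\tau^{-1/2}+c_r\tau^{1/2}).$$

By (2.1), $B_0(k)\sim2r/k$, so $\min_kl_{n,0}(k)\sim2\sqrt{2r/n}$. This proves (a).

If line $j$ is real, $u_j$ has density $(2\pi\bar u_ju)^{-1/2}e^{-u/(2\bar u_j)}$. The same argument gives

$$n^{1/4}p_jE|P_{\hat k}(\omega_j)|^2\to\Big(\frac{\bar u_j}{2\pi}\Big)^{1/2}\int_0^\infty\frac{\vartheta^{-1/2}\,d\vartheta}{\{1+\vartheta t(\vartheta)\}^2}\in(0,\infty).$$

Thus $l_{n,0}(\hat k)\asymp n^{-1/4}$. By (2.2) and (H.4), $\min_kl_{n,0}(k)\asymp K^{-1/2}$. This proves (b). □

PROOF OF THEOREM 3. Put $k_\tau=\lceil(c_0\beta n/\tau)^{1/(1+\beta)}\rceil$. Then $k_\tau=o(K)$ and $B(k_\tau)\sim\tau k_\tau/(\beta n)$.

After conjugate lines are paired, $kb(k)$ is a sum of independent variables in $[0,2]$. Rosenthal's inequality gives $kb(k)-kB(k)\prec\{kB(k)\}^{1/2}$. Since $\beta<1$, w.o.p. the event $\Omega_n$ holds and $b(k)/B(k)=1+o(1)$ uniformly in $k_0\le k\le K$. By Lemma 5, $k_\rho/k_\tau$ and $\hat k/k_\tau$ are $1+o(1)$ w.o.p., with a nonrandom bound on the $o(1)$. Now (5.23) yields

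$$l_n(\hat k)\sim(1+\tau/\beta)k_\tau/n.$$

Since $L_n^*$ is asymptotic to this expression at $\tau=1$, we obtain $PE_n\to\Phi_\beta(\tau)$.

As $B$ is convex, the monotone density theorem gives $-kB'(k)\sim\beta B(k)$. By (2.1), $B_0(k)\sim(1+\beta)B(k)$. We claim that

$$E|b_0(k)-B_0(k)|=o(B(k)).\tag{5.28}$$

Fix $M>1$. Each line with $k\bar u_j>M$ contributes at least $cM/k$ to $B(k/M)$. By the termwise form of (2.1), it contributes at most $2/k$ to $B_0(k)$. For large $k$, these lines therefore contribute at most $CM^{\beta-1}B(k)$ to $B_0(k)$.

Every other summand of $b_0(k)$ is at most $(M+1)/k$. The sum of these summands has variance at most $2(M+1)B_0(k)/k=o(B(k)^2)$. Letting $k\to\infty$ and then $M\to\infty$ proves (5.28).

Multiplying $k$ by $1+o(1)$ multiplies every summand of $b_0(k)$ and $d(k)$ by $1+o(1)$, uniformly in the moduli. Hence (5.1), (5.5), (5.14) and (5.28) give

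$$\frac n{k_\tau}\tilde l_{n,0}(\hat k)\to1+\frac{(1+\beta)\tau}\beta\quad\text{in }L^1.$$

The order $k_n^0$ is asymptotic to $k_\tau$ with $\tau=1/(1+\beta)$, and the same argument applies to it. Taking ratios proves (3.1) and, with Proposition 1, the limit of $PEI_n$. □

PROOF OF THEOREM 4. Fix a large $n$. Apart from the term $-\sigma^2$, each of $l_n(k)$, $l_{n,0}(k)$, $l_n(\hat k_2)$ and $l_{n,0}(\hat k_2)$ is a finite combination of Gaussian integrals of fixed homogeneous functions of $x_1,\ldots,x_{n+1}$. The coefficients are constants or autocovariances.

These functions are integrable under white noise by (5.10), whose proof allows $s_t=0$. By homogeneity they are integrable under white noise of any variance. Nondegenerate Gaussian densities are locally dominated by a multiple of such a density. So the four MSPEs are continuous in $\sigma^2$ and the first $n+1$ autocovariances. By Fatou's lemma, the probability in (b) is lower semicontinuous in these parameters.

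The parameters themselves are continuous on $\mathcal S$, because

$$\sigma^2=2\pi\exp\Big\{\frac1{2\pi}\int\log f\Big\}$$

and the logarithm is Lipschitz on $[1,\infty)$. Consequently, for large integers $M$, the following sets are open:

$$\begin{aligned}\mathcal U_M&=\bigcup_{n\ge M}\{f:PE_n(\hat k_2)<1+1/M,\ PEI_n(\hat k_2)>M\},\\ \mathcal V_M&=\bigcup_{n\ge M}\{f:\text{the probability in (b) exceeds }1-1/M\}.\end{aligned}$$

To prove density, approximate a given $f$ by a Fejér mean $f_0\ge1$. This is the spectral density of an invertible moving average, so (H.1) holds after rescaling. Add Gaussian lines whose spectral measure $\nu$ has arbitrarily small total mass.

For $\mathcal U_M$, use one line at zero and Theorem 2. For $\mathcal V_M$, use Example 1 and (3.1), with $\beta$ so close to $1$ that Theorem 3 applies and $\Phi_\beta(1+\beta)>1.06$. This is possible because $\Phi_1(2)=3/\sqrt8>1.06$. In either case, the process with lines satisfies the required strict inequalities at some $n\ge M$.

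Now replace $\nu$ by its Poisson integral at radius $\varrho<1$. The resulting density $f_\varrho$ belongs to $\mathcal S$, and $\|f_\varrho-f_0\|_1$ equals the mass of $\nu$. As $\varrho\uparrow1$, the autocovariances converge to those of the process with lines. Since $\nu$ is singular, $f_\varrho\to f_0$ almost everywhere. The functions $\log f_\varrho$ are uniformly integrable, so the innovation variances converge too. The strict inequalities therefore persist for $\varrho$ near $1$.

Thus every $\mathcal U_M$ and $\mathcal V_M$ is open and dense. Baire's theorem completes the proof. □

**6. Discussion and concluding remarks.** (1) *What AIC estimates.* By (5.12), AIC estimates the risk conditional on the realized amplitudes. By Lemma 4, this is also the risk that governs the future of the observed series. In model (1.1), the independent-copy derivation of AIC leads to the right criterion for same-realization prediction, even in cases where that criterion is wrong for the independent copy.

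(2) *Mixing processes.* Theorem 4 proves that independent-realization efficiency fails generically. It establishes the accompanying same-realization bound only along a subsequence. Whether a mixing process can exhibit the separation along all sample sizes is not settled here. Nor do we know a stationary process for which AIC is efficient for the independent copy only.

(3) *The range of orders.* Since $B(k)\ge c/k$, the estimation term $k/n$ is negligible for $k=o(n^{1/2})$. Larger orders are needed before the two terms of the risk compete. The bound $\kappa<3/5$ comes from Lemmas 2–4, and we do not claim that it is sharp. The proofs also use Gaussianity of the noise and separation of the frequencies.

## APPENDIX

PROOF OF PROPOSITION 2 AND (5.1). Splitting the sum at $J=\lceil k^{1/3}\rceil$ gives $b(k)\le J/k+\Lambda/J^2\le C\Lambda k^{-2/3}$. Under (H.3), both the mean and the $L^q$ norm of $u_j/(1+ku_j)$ are comparable to $\min(\bar u_j,1/k)$. This gives $\|b(k)\|_q\le C_qB(k)$ and $B(k)\ge c/k$. The first summand of $d(k)$ is at least $\min(\bar u_1,1/k)$.

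If $u$ is exponential with mean $\bar u$, integration by parts gives $\bar uE\varphi'(u)=E\varphi(u)-\varphi(0)$. Taking $\varphi(u)=u/(1+ku)$, and then $\varphi(u)=k^{-1}\log(1+ku)$, we obtain

$$E\frac{\bar u}{(1+ku)^2}=E\frac u{1+ku},\qquad E\frac{\bar u}{1+ku}\le\frac{\log(1+k\bar u)}k.$$

Since $ku^2/(1+ku)^2=-k\,\partial_k\{u/(1+ku)\}$, the first identity proves (2.1) term by term.

If $u=\bar u\chi_1^2$, a change of variable gives, for $m=1,2$,

$$E\frac{\bar u}{(1+ku)^m}\sim\Big(\frac{\bar u}{2\pi k}\Big)^{1/2}\int_{-\infty}^\infty\frac{dt}{(1+t^2)^m}.$$

All other contributions to $B_0(k)$ total at most $2B(k)=O(k^{-2/3})$. This proves (2.2).

These calculations bound $Ed(k)$ by $C\log(2k)B(k)$, with an additional $Ck^{-1/2}$ if a real line is present. The last inequality in (5.1) follows under (G). Under (F), $d=2B_0$. □

PROOF OF (5.10). We use an eigenvalue-counting argument of Wegner's type [18]. It was suggested by Rump's result [16] that the structured and unstructured distances of a Hankel matrix to singularity agree.

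Let $\mathcal H=(t_{i+j-1})_{i,j\le K}$, where $t_1,\ldots,t_{2K-1}$ are independent with densities bounded by $C$. Its eigenvalues are almost surely simple. Indeed, let $\mathbf q_l=(1,l,\ldots,l^{K-1})'$. The Hankel matrix $\sum_{l\le K}M^l\mathbf q_l\mathbf q_l'$ has eigenvalues comparable to $M,\ldots,M^K$ as $M\to\infty$. So the discriminant is a nonzero polynomial in the entries.

If $\lambda$ is a simple eigenvalue with real unit eigenvector $v$, then $\partial\lambda/\partial t_m=\sum_{i+j-1=m}v_iv_j$. These numbers are the coefficients of $(\sum v_i\zeta^{i-1})^2$, whose mean modulus on the unit circle is $1$. Hence

$$\sum_m|\partial\lambda/\partial t_m|\ge1.$$

Fix all entries but $t_m$. For all but finitely many $y$, $\det(\mathcal H-y\mathbf I)$ is a nonzero polynomial in $t_m$ of degree at most $K$. Each ordered eigenvalue $\lambda_i$ is Lipschitz, so the area formula gives

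$$\int|\partial\lambda_i/\partial t_m|\,1\{|\lambda_i|\le\epsilon\}\,dt_m\le2K\epsilon.$$

Summing over $i$ and $m$ yields

$$\Pr\Big(\min_i|\lambda_i|\le\epsilon\Big)\le CK^3\epsilon.$$

Since $g\ge c$, we may represent $\{z_t\}$ as nondegenerate Gaussian white noise plus an independent process. Condition on that process and on $\{s_t\}$. Disjoint segments of $2K-1$ observations then give independent Hankel matrices of the above kind. The rows of each are reversed copies of vectors $\mathbf x_t(K)$ occurring in $\hat R_n(K)$. The number of available segments tends to infinity. For every fixed $m$ and all large $n$, therefore,

$$\Pr\{N\lambda_{\min}(\hat R_n(K))\le\epsilon^2\}\le(CK^3\epsilon)^m,\qquad\epsilon>0.$$

Taking $m>2q$ bounds the $L^q$ norm of $\|\hat R_n^{-1}(K)\|$ by $C_qNK^6$. Each $\hat R_n(k)$ is a principal submatrix of $\hat R_n(K)$, so (5.10) follows. □
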